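# How Much of a Distribution Correction Survives the Context of a Decision Transformer?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Occupancy ratios are used to reweight the training loss of Decision Transformers on imbalanced data. The ratios are derived for a policy that sees one state, whereas a Transformer also reads its own earlier actions. We determine the cost of this mismatch when the data are unlimited and the ratios are exact.

Suppose a fraction $\beta$ of the episodes comes from an expert and the rest from an imperfect policy. Suppose also that the ratios order the actions correctly at every state. With context length one, the weighted model recovers all of the expert's advantage. With full context, the worst-case recovered fraction is exactly $1-(1-\beta)^{1/(\beta C)}$, where $C$ bounds the state occupancy ratio. For $C=1$ this exceeds $1-1/e$ at every horizon and every level of imbalance. At horizon $H$ the worst case is $\Theta(1/C+1/H)$. With a sliding window of any fixed length $K\ge2$, the worst case is zero, so an exact correction can be worse than no correction.

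## 1 Introduction

Offline datasets often mix a few good episodes with many poor ones. Distribution correction handles this by multiplying the cloning loss of each state-action pair by an occupancy ratio [3, 4]. Chen et al. [1] bring the idea to the Decision Transformer (DT) [2]. Their method, DCDT, applies such weights to a model with context length 20. Their proof that weighting helps identifies the weighted DT with the Markov policy that has the target occupancy [1, Eq. (38)].

That identification holds at context length one. With a longer context, the model infers from its earlier actions which demonstrator it is continuing. After a few poor actions it may be nearly sure that it is the imperfect one. The weights do not see this belief, and may be too weak to overturn it. We therefore ask: *how much of an exact correction survives once the policy has a context?*

We measure the fraction of the expert's advantage over the imperfect policy that the model recovers. When the weights order the actions correctly (Assumption 2.1), its worst-case value is as follows.

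| Training | Context | Worst case over all horizons |
|---|---|---|
| Unweighted | any | $\beta$ |
| Exact weights | $K=1$ | $1$ |
| Exact weights | window, $2\le K<\infty$ | $0$ |
| Exact weights | full | $1-(1-\beta)^{1/(\beta C)}$ |

The first two rows are known in substance [4, 5]. We make three contributions.

- **An exact law for full context.** We find the largest probability with which the model can lock onto the imperfect demonstrator, with no assumption on rewards (Theorem 3.1). The same constant gives the last row (Theorem 3.2).
- **A guarantee that needs no bound on coverage.** A full-context model recovers at least $1/(16H)$ of the advantage, however rare the expert is. The joint rate $1/C+1/H$ is tight (Theorem 3.3).
- **Failure of every sliding window.** A windowed model can lose the whole advantage on an instance where both context length one and full context do well (Theorem 3.4).

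The closest general guarantees concern step-by-step guided sampling, and require the guide's error to shrink with the horizon [9, 10]. Viewed as a guide, an occupancy ratio can have unbounded multiplicative error. Our positive results apply in this regime.

## 2 Preliminary

### 2.1 Imbalanced Data

Consider a finite MDP of horizon $H$ whose states include the time step. Each training episode is generated by a Markov expert $\pi^E$ with probability $\beta\in(0,1)$, and otherwise by a Markov policy $\pi^I$. This is the data model of [4], and it idealizes the "random+expert" and "medium+expert" datasets of [1].

For $j\in\{E,I\}$, let $d^j,V^j,Q^j,J^j$ be the visitation probabilities, values, action values and expected return of $\pi^j$. The data law is $P^U$, with occupancy $d^U=\beta d^E+(1-\beta)d^I$. The exact weights are

$$w(s,a)=d^E(s,a)/d^U(s,a).$$

They are the limit, as $\alpha_1\to\infty$, of the weights $d/d^U$ obtained by maximizing the finite-horizon version of the double-KL objective of [1] over occupancies $d$:

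$$\sum_t\Big(\mathbb E_{d_t}[r]-\alpha_1D_{\rm KL}(d_t\|d^E_t)-\alpha_2D_{\rm KL}(d_t\|d^U_t)\Big).\tag{1}$$

An instance has *coverage* $C\in[1,1/\beta]$ if $d^E(s)\le C\,d^U(s)$ for every state. Equivalently,

$$b(s):=P^U(E\mid s)\le B:=\beta C .$$

### 2.2 Weighted Decision Transformer

The context of length $K$ is $h_t=(s_j,a_j,\dots,a_{t-1},s_t)$, where $j=\max\{1,t-K+1\}$. We write $K=\infty$ for full context. As in the analysis of [1], we leave out the return-to-go token; Proposition 4.4 restores it for the hard instances.

Let $\pi_K$ minimize the population loss

$$-\sum_t\mathbb E_{P^U}\big[w(s_t,a_t)\log\pi(a_t\mid h_t)\big].$$

The squared loss on one-hot actions has the same minimizer. Put $p=P^U(E\mid h)$ and $b=b(s)$, where $s$ is the last state of $h$. Minimizing separately at each context gives

$$\pi_K(a\mid h)\ \propto\ w(s,a)P^U(a\mid h)\ \propto\ \pi^E(a\mid s)\,\frac{p\,\pi^E(a\mid s)+(1-p)\,\pi^I(a\mid s)}{b\,\pi^E(a\mid s)+(1-b)\,\pi^I(a\mid s)}.\tag{2}$$

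Rollouts sample from (2). They use only actions that the expert can take, so $p,b>0$ and the minimizer is unique at every context they meet. By Bayes' rule,

$$\frac p{1-p}=\frac{b(s_j)}{1-b(s_j)}\prod_{i=j}^{t-1}\frac{\pi^E(a_i\mid s_i)}{\pi^I(a_i\mid s_i)}.\tag{3}$$

When $J^E>J^I$, define the recovered fraction

$$\mathrm{Rec}_K=\frac{J(\pi_K)-J^I}{J^E-J^I}.$$

For $K=1$ we have $p=b$, so $\pi_1=\pi^E$ and $\mathrm{Rec}_1=1$. Without weights, the model is $P^U(a\mid h)$. Induction on $t$, as in [5], shows that $(h_t,a_t)$ then has the same law in rollouts as in the data. The unweighted model therefore recovers exactly $\beta$ at every context length.

Our return guarantees use the following assumption. Proposition 4.1 shows that it cannot be dropped.

**Assumption 2.1 (Alignment).** At each state, let $y(a)=\pi^I(a\mid s)/\pi^E(a\mid s)\in[0,\infty]$ for the actions used by either demonstrator. If $y(a)<y(a')$, then $Q^E(s,a)\ge Q^E(s,a')$ and $Q^I(s,a)\ge Q^I(s,a')$.

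In particular, an action with a larger weight is never a worse action. The assumption holds, for example, if the expert is an advantage-weighted improvement of $\pi^I$ and the improvement does not reorder the actions.

Let $\mathcal R_K(\beta,C,H)$ be the infimum of $\mathrm{Rec}_K$ over aligned instances with coverage $C$ and horizon at most $H$. Let $\mathcal R_K(\beta,C)=\inf_H\mathcal R_K(\beta,C,H)$.

## 3 Methodology

The analysis follows the belief $p$ along the model's own rollouts, in three steps. **(1) Lock-in.** We find a function of $p$ that is a supermartingale under (2). **(2) Return.** We turn this function into a value bound, and remove the dependence on coverage by a second argument. **(3) Forgetting.** We show that a sliding window lets the same risk recur indefinitely. All proofs are in Appendix C.

### 3.1 Full Context

Put $n=1/B$. Define $\Phi_B(p)=(1-p)\,G(1/p)$, where

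$$G(z)=\begin{cases}(1-1/n)^{n-1}\,z/n,&1\le z\le n,\\ (1-1/z)^{n-1},&z\ge n,\end{cases}\tag{4}$$

and $G\equiv1$ if $B=1$. Thus $\Phi_B(p)=(1-p)^{1/B}$ for $p\le B$. The main lemma shows that $\Phi_B(p_t)$ is a supermartingale, where $p_t=P^U(E\mid h_t)$.

**Theorem 3.1 (Lock-in probability).** *In every instance with coverage $C$, aligned or not, and for every $0<\eta<\beta$,*

$$\Pr_{\pi_\infty}\big[\min_t p_t\le\eta\big]\le\Big(\frac{1-\beta}{1-\eta}\Big)^{1/(\beta C)}.$$

*The right side is the supremum of the left side over these instances.*

**Theorem 3.2 (Exact recovery law).** *For all $\beta\in(0,1)$ and $C\in[1,1/\beta]$,*

$$\mathcal R_\infty(\beta,C)=1-(1-\beta)^{1/(\beta C)}\ \ge\ \max\{\beta,\ 1-e^{-1/C}\}.$$

*Remark.* For integer $n$, the constant is the probability that $n$ independently drawn demonstrators include the expert. In the worst case, exact weights are worth a best-of-$n$ choice of demonstrator. At $\beta=0.03$ and $C=1$, they raise the recovered fraction from $0.03$ to about $0.64$.

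If the expert visits a state that $\pi^I$ never visits, then $C=1/\beta$ and Theorem 3.2 gives only $\beta$. The next result shows that approaching this value takes a long horizon when $\beta$ is small.

**Theorem 3.3 (Coverage and horizon).** *Every aligned instance satisfies $\mathrm{Rec}_\infty\ge1/(16H)$. Moreover, for all $\beta$, $C$ and $H$,*

$$\frac1{18}\Big(\frac1C+\frac1H\Big)\le\mathcal R_\infty(\beta,C,H)\le400\Big(\frac1C+\frac1H\Big).$$

### 3.2 Sliding Window

With full context, an action that only the expert takes sets $p=1$ for the rest of the episode. A window eventually forgets that action, and this changes the answer.

**Theorem 3.4 (Every window can fail).** *Fix $\beta\in(0,1)$, $2\le K<\infty$ and $\epsilon>0$. There is an aligned instance with $C=1$, three actions, deterministic transitions and returns in $[0,1]$, such that*

$$J^E\ge1-\epsilon,\qquad J^I=0,\qquad J(\pi_K)\le\epsilon .$$

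*Moreover, $\mathcal R_K(\beta,C)=0$ for every $C$.*

*Remark.* On this one instance, the recovered fraction is $1$ at context length one, nearly $0$ at length $K$, and above $1-1/e$ with full context. The unweighted model recovers $\beta$. So the comparison $J(\pi_{WDT})\ge J(\pi_{DT})$ of [1, Theorem 3.3] fails for windowed models when the target is only nearly optimal. For an exactly optimal target it holds, because (2) then uses only optimal actions.

## 4 Ablation Studies

We vary four ingredients of the setting. These studies are analytic.

**Alignment.** When $p>b$, the model exaggerates the expert's preferences. This can be harmful if those preferences do not track value.

**Proposition 4.1.** *Without Assumption 2.1, for every $\beta$ and $\epsilon$ there is an instance with $C=1$ and returns in $[0,1]$ such that $J^E,J^I\ge1-\epsilon$, while $J(\pi_K)\le\epsilon$ for all $2\le K\le\infty$.*

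**The second KL term.** Any fixed $\alpha_2>0$ in (1) removes the guarantee that is uniform in $\beta$.

**Proposition 4.2.** *Fix $\alpha_1>0$ and $\alpha_2\ge0$, and put $\lambda=\alpha_1/(\alpha_1+\alpha_2)$. For every $\beta$ and $\epsilon$, there is an aligned instance with $C=1$, $J^E\ge1-\epsilon$ and $J^I=0$ on which the weights from (1) give*

- *return at least $1-\epsilon$ at context length one;*
- *return at most $\beta^{1-\lambda}+\epsilon$ with full context.*

**The state marginals.** The dependence on $C$ disappears if the weights compare policies rather than occupancies.

**Proposition 4.3.** *For $0<\rho\le\beta$, replace $w$ by $w_\rho=\pi^E/(\rho\pi^E+(1-\rho)\pi^I)$, which is at most $1/\rho$. Then every aligned instance, of any coverage and horizon, satisfies $\mathrm{Rec}_\infty\ge1-\rho/(e\beta)$.*

A complete repair for every $K$ is to let the weight read the context. With weight $P^U(E\mid h,a)/\beta$, the minimizer is proportional to $p\,\pi^E$ and so equals $\pi^E$.

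**The return token.** Prompting does not remove the hard instances when rewards may be noisy.

**Proposition 4.4.** *Take any hard instance in this paper, and add independent centered Laplace noise of scale $\sigma$ to its final reward. Train with return-to-go tokens. As $\sigma\to\infty$, the model's expected return converges to that of the model without these tokens, uniformly over prompts.*

## 5 Conclusion

Exact occupancy weights do not give a sequence model the target occupancy. Under alignment, a full-context model keeps a share of the correction that we determine exactly, while a sliding window may keep none. Population guarantees for weighted Markov policies therefore do not transfer to weighted Decision Transformers, unless the weights also read the context.

## A Limitation and Future Work

The results concern population minimizers, finite action sets, sampled actions and two Markov demonstrators. They cover the weighted cloning term of DCDT, and not its critic. The positive results omit the return token. The hard instances are worst cases, and the horizon in Theorem 3.4 is much longer than the window. They do not contradict the benchmark results of [1].

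Two natural next steps are the dependence of $\mathcal R_K$ on $H/K$, and data from more than two demonstrators.

## B Related Work

### B.1 Occupancy Correction

DemoDICE [3] uses the two KL terms of (1), without the reward. Li et al. [4] study our data model and our weights for Markov policies. They note that exact weights recover the expert's population objective, and show that unweighted cloning can lose a $1-\beta$ fraction of the advantage. We treat every longer context. The weight in Proposition 4.3 is the relative density ratio of [11], applied to policies.

### B.2 Sequence Models That Read Their Own Actions

The idea that a sequence model treats its own actions as evidence, and can latch onto them, appears in [6, 7]. There the expert observes a variable that is hidden from the learner. Here the MDP is fully observed and the expert is representable. Context has no effect on return until the weights are added.

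### B.3 Guided Sampling

Equation (2) is discriminator-guided sampling [8], with $P^U(E\mid s,a)$ in place of the exact guide $P^U(E\mid h,a)$. Rohatgi et al. [9] show that small errors in a guide compound under such sampling, and repair this by backtracking. The total variation bound of Zhu and Lu [10] for a single guided rollout needs error $O(1/H)$.

Our conclusions concern return rather than total variation, and they use the two-source structure. In exchange, they allow unbounded multiplicative error and need no backtracking. We know of no earlier sharp guarantee for occupancy-weighted policies with memory.

## C Missing Proofs

### C.1 One-Step Lemmas

Fix a state $s$ and numbers $b,p\in(0,1]$, with $p=1$ if $b=1$. Sums run over the actions used by either demonstrator. Put $\omega=1/(b+(1-b)y)$, with $\omega=0$ when $y=\infty$. Define

$$Z_E=\sum\omega\pi^E,\qquad Z_I=\sum\omega\pi^I,\qquad Z=pZ_E+(1-p)Z_I .$$

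The policy (2) is $\pi=\omega\,(p\pi^E+(1-p)\pi^I)/Z$. The belief after an action is $p'=p/(p+(1-p)y)$ on the support of $\pi$. Hence

$$\pi p'=p\,\omega\pi^E/Z,\qquad \pi(1-p')=(1-p)\,\omega\pi^I/Z.\tag{5}$$

Since $\mathbb E_{\pi^E}[y]\le1$, Jensen's inequality gives $Z_E\ge1$. Also $bZ_E+(1-b)Z_I=1$, so $Z_I\le1$; when $b=1$ this follows instead from $\omega\le1$. Consequently,

$$Z\le\max\{1,p/b\},\qquad \bar p:=\sum\pi p'=pZ_E/Z\ge p.\tag{6}$$

**Lemma C.1 (Single crossing).** *Assume alignment, and let $Q$ be $Q^E(s,\cdot)$ or $Q^I(s,\cdot)$. Let $\sigma$ be a signed measure of total mass zero such that $\sigma(a)>0>\sigma(a')$ implies $y(a)<y(a')$. Then $\sum\sigma Q\ge0$.*

*In particular, reweighting a distribution by a nonnegative nonincreasing function of $y$, and normalizing, does not lower the mean of $Q$.*

*Proof.* This is the standard argument. The positive and negative parts of $\sigma$ have equal mass, and every value of $Q$ on the first is at least every value on the second. ∎

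Write $A(s)=\sum\pi^EQ^I-V^I$, $\Delta(s)=V^E-V^I$ and $\Delta(s,a)=Q^E-Q^I$. Under alignment, Lemma C.1 with $\sigma=\pi^E-\pi^I$ gives $A\ge0$. The performance difference identity [12] reads

$$\Delta(s)=A(s)+\sum_a\pi^E\Delta(s,a),\qquad \Delta(s,a)=\mathbb E[\Delta(s')\mid s,a].\tag{7}$$

Thus $\Delta\ge0$ under alignment.

**Lemma C.2.** *Assume alignment. Put $\kappa=\max\{1,b/p\}$ and $A^\pi=\sum\pi Q^I-V^I$. Then $A^\pi\ge A(s)/\kappa\ge0$.*

*Proof.* If $p\ge b$, then $\pi/\pi^E$ is nonincreasing in $y$, so $A^\pi\ge A(s)$. If $p<b$, then

$$Z\pi=\frac pb\,\pi^E+\Big(1-\frac pb\Big)\omega\pi^I .$$

Sum this against $Q^I-V^I$. The second term contributes a nonnegative amount by Lemma C.1, and $Z\le1$. ∎

**Lemma C.3 (Potential).** *Let $b\le B\le1$ and $\Phi=\Phi_B$.*

1. *We have $\sum\pi\,\Phi(p')\le\Phi(p)$.*
2. *Under alignment, $\sum\pi\,[Q^E-\Phi(p')\Delta(s,a)]\ge V^E-\Phi(p)\Delta(s)$.*

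*Proof.* Suppose first that $p=1$, or that the two policies have disjoint supports. Then $\pi\propto\omega\pi^E$ and $p'=1$ on its support. Both claims follow from $\Phi(1)=0$ and Lemma C.1. We now exclude these cases.

*A tangent bound.* For $n>1$, the function $G$ is continuously differentiable, since both branches of (4) have $G'/G=1/n$ at $z=n$. It is concave, because for $z>n$,

$$G''(z)=(n-1)(1-1/z)^{n-3}z^{-4}(n-2z)\le0 .$$

Put $z=1/p$ and $c=\max\{p,B\}$. On either branch, and also for $n=1$,

$$k:=\frac{(z-1)G'(z)}{G(z)}=\frac{p(1-c)}c\in[0,1-b].$$

Since $1/p'-z=(z-1)(y-1)$, concavity gives $G(1/p')\le G(z)(1+k(y-1))$. By (5),

$$\pi\,\Phi(p')\le m_0:=\frac{\Phi(p)}Z\,\pi^If(y),\qquad f(y)=\frac{1+k(y-1)}{1+(1-b)(y-1)},\quad f(\infty)=0 .$$

The function $f$ is nonincreasing, and it is positive for finite $y$.

*Part 1.* For finite $y$,

$$yf(y)-\omega\,(p+(1-p)y)=\omega\,(y-1)(p+ky)=\frac pc\Big[(y-1)-(c-b)\,\omega\,(y-1)^2\Big]\le\frac pc\,(y-1).$$

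Averaging under $\pi^E$ gives $\sum\pi^If-Z\le0$. Hence $\sum m_0\le\Phi(p)$.

*Part 2.* Choose $\xi\ge1$ so that $m=\xi m_0$ has mass $\Phi(p)$. Since $\Delta\ge0$, the left side of the claim is at least

$$\sum(\pi-m)Q^E+\sum mQ^I .$$

Lemma C.1 gives $\sum mQ^I\ge\Phi(p)V^I$. It remains to show that $\sum\sigma Q^E\ge0$ for

$$\sigma=\pi-m-(1-\Phi(p))\pi^E .$$

This measure has mass zero and vanishes where $y=\infty$. Elsewhere $\sigma=\omega\pi^EN(y)/Z$, where

$$N(y)=p+(1-p)y-\xi\,\Phi(p)\,y\,(1+k(y-1))-(1-\Phi(p))\,Z\,(b+(1-b)y).$$

The polynomial $N$ is concave. We claim that $N(0)=p-(1-\Phi(p))Zb\ge0$.

- If $p\ge b$, this follows from $Z\le p/b$.
- If $p<b\le B$, then $Z\le1$ and $1-\Phi(p)=1-(1-p)^n\le np\le p/b$.

So once $N$ is negative, it stays negative as $y$ increases. Lemma C.1 now applies to $\sigma$. ∎

### C.2 Guarantees in Theorems 3.1 and 3.2, and Proposition 4.3

With full context, $p_1=\beta\le B$ and $p_{t+1}=p'(a_t)$, whatever the next state is. By Lemma C.3(1), $\Phi_B(p_t)$ is a nonnegative supermartingale. The function $\Phi_B$ is nonincreasing. Stopping when $p_t\le\eta$ therefore gives

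$$\Pr[\min_tp_t\le\eta]\le\Phi_B(\beta)/\Phi_B(\eta),$$

which is the bound of Theorem 3.1.

Under alignment, backward induction with Lemma C.3(2) gives

$$V^{\pi_\infty}(h)\ge V^E(s)-\Phi_B(p)\,\Delta(s).\tag{8}$$

Averaging at $t=1$ yields $\mathrm{Rec}_\infty\ge1-(1-\beta)^{1/B}$.

The weight $w_\rho$ produces (2) with $b\equiv\rho$, so (8) holds with $B=\rho$. Proposition 4.3 follows from

$$\Phi_\rho(\beta)=(1-\beta)(1-\rho)^{1/\rho-1}\frac\rho\beta\le(1-\rho)^{1/\rho}\frac\rho\beta\le\frac{\rho}{e\beta}.\qquad∎$$

### C.3 Lower Bound in Theorem 3.3

Put $W(h)=V^{\pi_\infty}(h)-V^I(s)$. For a function of histories, the notation $W(h,a)$ means its expectation at the next history after action $a$. Then $W(h)=A^\pi+\sum\pi W(h,a)$. By (8) with $B=1$,

$$W(h)\ge p\,\Delta(s).\tag{9}$$

*Step 1: departing from the expert brings a gain.* By (5) and Lemma C.1,

$$M:=A^\pi+\sum\pi p'\Delta(s,a)=\sum\pi\,[p'Q^E+(1-p')Q^I]-V^I\ \ge\ \bar p\,\Delta(s)\ \ge\ p\,\Delta(s).$$

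We claim that

$$\sum(\pi^E-\pi)_+\,\Delta(s,a)\le\kappa M.\tag{10}$$

If $p<b$, then $Z\le1$, and

$$\pi^E-\pi\le\pi^E-Z\pi=\omega\,(b-p)(\pi^E-\pi^I)\le b\,\omega\pi^E\le\frac bp\,\pi p' .$$

Since $A^\pi\ge0$, this gives (10).

If $p\ge b$, use $Z\pi\ge(1-p)\pi^E$ and $1-\bar p=(1-p)Z_I/Z\le(1-p)/Z$. Together they give $\pi\ge(1-\bar p)\pi^E$. By (7), the left side of (10) is then at most $\bar p\,\Delta(s)\le M$.

*Step 2: an induction.* Fix $\theta>0$. On histories with positive expert probability, define backward from $F=0$ after the horizon

$$F(h)=\max\Big\{0,\ A(s)+\sum\pi^EF(h,a)-\theta\kappa\,\Delta(s)\Big\}.$$

By (7), $0\le F(h)\le\Delta(s)$. We prove by backward induction that

$$2W(h)\ge p\,\Delta(s)+\theta F(h).\tag{11}$$

If $F(h)=0$ or $p\ge\theta$, this follows from (9).

Otherwise $p<\theta$, and $F(h)>0$ forces $\theta\kappa<1$. Lemma C.2 then gives $A^\pi\ge\theta A(s)$. The induction hypothesis and (10) yield

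$$\begin{aligned}2W(h)&\ge A^\pi+M+\theta\sum\pi F(h,a)\\&\ge\theta\Big(A(s)+\sum\pi^EF(h,a)\Big)+(1-\theta\kappa)M\\&\ge\theta\Big(A(s)+\sum\pi^EF(h,a)\Big)+p\,\Delta(s)-\theta^2\kappa\,\Delta(s).\end{aligned}$$

The last line is the right side of (11).

*Step 3: averaging under the expert.* Bayes' rule gives $P^E(h\mid s)=P^U(h\mid s)\,p/b$. Hence $\mathbb E_E[b/p\mid s]\le1$, and so $\mathbb E_E[\kappa\mid s]\le2$.

Put $D=J^E-J^I$. By (7), $\sum_t\mathbb E_EA(s_t)=D$ and $\mathbb E_E\Delta(s_t)\le D$. Therefore

$$\mathbb EF(h_1)\ge\sum_t\mathbb E_E\big[A(s_t)-\theta\kappa_t\Delta(s_t)\big]\ge(1-2\theta H)D .$$

Taking $\theta=1/(4H)$ in (11) gives $\mathrm{Rec}_\infty\ge1/(16H)$. Section C.2 gives $\mathrm{Rec}_\infty\ge1-e^{-1/C}\ge1/(2C)$. Thus $1/C+1/H\le18\,\mathrm{Rec}_\infty$. ∎

### C.4 Sharpness in Theorems 3.1–3.3

**Building blocks.** The actions are $0,\mathsf e,\mathsf i$. For $q,\ell\in(0,1]$, a state has *type* $(q,\ell)$ if

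$$\pi^E(0)=q\ell,\quad\pi^E(\mathsf e)=1-q\ell,\qquad\pi^I(0)=\ell,\quad\pi^I(\mathsf i)=1-\ell .$$

Type $(1,1)$ is called *idle*. Write $x=p/(1-p)$, $X=b/(1-b)$ and $x_0=\beta/(1-\beta)$. The model never plays $\mathsf i$, and (2) gives

$$\frac{\pi(\mathsf e)}{\pi(0)}=\frac{1-q\ell}{\ell}\cdot\frac{x}{1+qx}\cdot\Big(1+\frac1{qX}\Big).\tag{12}$$

The last factor is $w(\mathsf e)/w(0)$. In (3), action $0$ contributes the factor $q$, and action $\mathsf e$ makes $p=1$.

A *test* is a state of type $(\delta,1)$ at which $\mathsf e$ earns reward 1. In this section and the next, every episode meets exactly one test, and there is no other reward. Thus $J^E=1-\delta$ and $J^I=0$. Outside tests, $Q^E$ and $Q^I$ do not depend on the action. At a test, $\mathsf e$ has the smaller $y$ and the larger value. So these instances are aligned.

Every test will have $X=x_0$. By (12), the model then passes it with probability at most

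$$\frac x{x_0}\Big(x_0+\frac1\delta\Big).\tag{13}$$

**The pool instance.** Each of the first $T+L$ layers has an idle waiting state, a pool state and an idle exit state.

- An episode waits until a random time $\tau\in\{1,\dots,T\}$, with $\Pr[\tau=t]=f_t$. It is in the pool at time $\tau$.
- The pool has type $(q,\ell)$ before time $T$, and type $(q,1)$ from time $T$ on.
- Action $\mathsf i$ leads to the exit. The other actions stay in the pool.
- After layer $T+L$, all states lead to a single test.

At the pool, $X=x_0\Lambda_t$, where

$$\Lambda_t=\frac{\sum_{j\le t}f_j}{\sum_{j\le t}f_j\,\ell^{\,t-j}}\quad(t\le T),\qquad \Lambda_t=\Lambda_T\quad(t>T).$$

All other states have $b\le\beta$. The purpose of the exit is to let experts accumulate in the pool, which weakens the weights seen by later arrivals.

A full-context rollout enters the pool with odds $x_0$. After $k$ plays of $0$ its odds are $x_k=x_0q^k$. If it plays only $0$, then by (13) it passes the test with probability at most $q^L(x_0+1/\delta)$.

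**The exact constant.** Suppose $\beta<B<1$, and take $q,\ell<1$. Put

$$\Lambda=\frac{B}{(1-B)x_0}>1,\qquad g=1+\frac{1-\ell}{\Lambda-1},\qquad f_t\propto g^t .$$

For $t\le T$,

$$\frac1{\Lambda_t}=\frac{\sum_{k<t}g^{-k}\ell^k}{\sum_{k<t}g^{-k}} .$$

This is a weighted average of the first $t$ terms of a decreasing sequence. So $\Lambda_t$ increases with $t$, and its limit is $(g-\ell)/(g-1)=\Lambda$. The instance therefore has coverage $C$.

Consider a rollout with $\tau\ge T/2$. Define

$$\nu=\frac{1-q\ell}{(1-q)\ell}\Big(1+\frac1{qx_0\Lambda_{\lceil T/2\rceil}}\Big)\ge1 .$$

By (12), its odds of playing $\mathsf e$ after $k$ zeros are at most $\nu\,(x_k-x_{k+1})/(1+x_{k+1})$. Bernoulli's inequality gives

$$\pi(0)\ge\Big(\frac{1+x_{k+1}}{1+x_k}\Big)^{\nu}.$$

The product telescopes. The first $k$ pool actions are all $0$ with probability at least

$$\Big(\frac{1+x_k}{1+x_0}\Big)^\nu\ge(1-\beta)^\nu.\tag{14}$$

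Hence

$$J(\pi_\infty)\le\Pr[\tau<T/2]+1-(1-\beta)^\nu+q^L(x_0+1/\delta).$$

Let $L\to\infty$, $T\to\infty$, $\ell\to1$, $q\to1$ and $\delta\to0$, in this order. The first and last terms vanish, and $\nu\to1+(1-B)/B=1/B$. This proves the upper bound in Theorem 3.2.

For Theorem 3.1, apply (14) at the first $k$ with $x_k\le\eta/(1-\eta)$. Then $x_k>q\eta/(1-\eta)$, so $1+x_k\to1/(1-\eta)$ in the same limit. The left side of (14) tends to the claimed value.

For $B=\beta$, use $T=1$ and $\ell=1$. Then $\Lambda_t=1$ and $\nu=1+1/(qx_0)\to1/\beta$. The case $B=1$ follows by letting $B\uparrow1$.

**The rate.** If $C<2$ or $H\le2$, the upper bound in Theorem 3.3 exceeds 1, and a single test has $\mathrm{Rec}_\infty=1$. Otherwise take

$$q=\ell=\delta=\tfrac12,\qquad L=T=\big\lfloor\min\{C,(H-1)/2\}\big\rfloor,\qquad f_t=\frac{2t-1}{T^2}.$$

The horizon is $2T+1\le H$. For $t\le T$, the numerator of $\Lambda_t$ is $t^2/T^2$, and its denominator lies in $[f_t,2f_t]$. So $t/4\le\Lambda_t\le t\le C$, and the instance has coverage $C$.

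By (12), a rollout entering at time $\tau$ ever plays $\mathsf e$ in the pool with probability at most

$$\sum_{k\ge0}\frac32\,x_02^{-k}\Big(1+\frac8{x_0\tau}\Big)=3x_0+\frac{24}\tau .$$

Since $\mathbb E[1/\tau]\le2/T$,

$$J(\pi_\infty)\le3x_0+\frac{48}T+2^{-T}(x_0+2)\le4x_0+\frac{50}T .$$

Finally, $J^E=1/2$, $x_0\le2/C$ and $1/T\le2/C+4/H$. Thus $\mathrm{Rec}_\infty\le216/C+400/H$. ∎

### C.5 Proof of Theorem 3.4

For every $K$, the performance difference identity and Lemma C.2 give

$$J(\pi_K)-J^I=\sum_t\mathbb E_{\pi_K}[A^\pi(h_t)]\ge0 .$$

So $\mathcal R_K\ge0$, and it remains to build the instance.

Fix $\delta,\eta\in(0,1)$ and integers $j,R\ge1$. Put $\mu=2^{-j}$. The instance has $R$ rounds, each with four phases.

1. **Ladder.** There are $j$ rungs of type $(1,1/2)$. Actions $\mathsf e$ and $\mathsf i$ climb, and climbing from the last rung reaches the top. Action $0$ drops to an idle floor for the rest of the phase.
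2. **Pause.** The top and the floor each idle for $K$ steps, in separate states.
3. **Gate.** The top has type $(\eta,1)$, and action $0$ leads to this round's test. The floor has type $(q,1)$ with $1-q=\mu(1-\eta)/(1-\mu)$, and action $\mathsf e$ leads to the same test.
4. **Reset.** All other gate actions lead to one common state, followed by $K$ idle steps.

After a test, the episode idles to the end. Episodes that finish all $R$ rounds enter a final test.

*Coverage.* Both demonstrators climb each rung with probability $1/2$. In a given round, $\pi^I$ enters the test with probability $\mu$. The expert does so with probability $\mu\eta+(1-\mu)(1-q)=\mu$. Hence $d^E(s)=d^I(s)$ at every state, so $C=1$ and $b\equiv\beta$.

*The model in one round.* At the first rung and at the gates, the window contains only idle actions. There $p=\beta$ by (3), and the model acts as the expert.

At each later rung, the window contains the preceding $\mathsf e$, because $K\ge2$. So $p=1$, and by (12) the model climbs with probability $1/(1+\beta)$. It therefore reaches the top with probability

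$$\hat\mu=\tfrac12(1+\beta)^{-(j-1)} .$$

In every round that it starts, the model enters the test from the top with probability $\hat\mu\eta$. It enters from the floor with probability at most $1-q\le2\mu$.

*The return.* When the model enters from the top, the ladder has left its window. The only non-idle action it sees is the gate action $0$, so $x=x_0\eta$. By (13),

$$J(\pi_K)\le\eta\Big(x_0+\frac1\delta\Big)+\frac{2\mu}{\hat\mu\eta}+(1-\hat\mu\eta)^R .$$

The three terms cover entry from the top, entry from the floor, and the final test. Note that $\mu/\hat\mu=((1+\beta)/2)^{j-1}\to0$ as $j\to\infty$.

Take $\delta\le\epsilon$. Then choose $\eta$, $j$ and $R$, in this order, to make each term at most $\epsilon/3$. ∎

### C.6 Proofs of Propositions 4.1, 4.2 and 4.4

*Proof of Proposition 4.1.* Use $N$ pairs of steps. In the first step of a pair, the expert always plays $\mathsf e$ and the imperfect policy always plays $\mathsf i$. The second step has type $(1,1/2)$. The state records only the time and the number of nonzero actions taken at second steps. Hence $C=1$.

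The final count is $\mathrm{Bin}(N,1/2)$ under both demonstrators. For every $K\ge2$, the model has $p=1$ at each second step, so its count is $\mathrm{Bin}(N,1/(1+\beta))$. Give a final reward of 1 if the count is below the midpoint of the two means. The law of large numbers finishes the proof. ∎

*Proof of Proposition 4.2.* Use the pool instance with $T=1$ and $\ell=1$. It has one reachable state per layer, so (1) separates across layers. Its maximizer gives weights proportional to

$$(d^E/d^U)^\lambda\,e^{r/(\alpha_1+\alpha_2)} .$$

The last factor of (12) is therefore raised to the power $\lambda$. At the test it is also multiplied by $e^{1/(\alpha_1+\alpha_2)}$.

At context length one, $x=x_0$ at the test. The odds of passing then tend to infinity as $\delta\to0$, whatever $q$ and $L$ are. Fix a sufficiently small $\delta$.

With full context, (14) holds with $\nu=(1+1/(qx_0))^\lambda$. Letting $L\to\infty$ and then $q\to1$ bounds the limiting return by $1-(1-\beta)^{\beta^{-\lambda}}\le\beta^{1-\lambda}$. ∎

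*Proof of Proposition 4.4.* The noise changes no mean reward and no weight. Earlier rewards are deterministic, so the current return token and the context determine all the other return tokens in the window.

Let $\varphi$ be the Laplace density. Given a context and an action, the current token has density $\mathbb E[\varphi(u-Y)]$ at $u$, where $Y\in[0,1]$ is the remaining noiseless return. This lies within a factor $e^{\pm1/\sigma}$ of $\varphi(u)$.

Conditioning on the token therefore changes each action probability by a factor within $e^{\pm2/\sigma}$. It changes the probability of each state-action path by a factor within $e^{\pm2H/\sigma}$, for every prompt. ∎
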